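# PRODUCTS OF NON-STATIONARY MIXING RANDOM MATRICES: A SHARP FINITE DIMENSIONAL DECOMPOSITION WITH APPLICATION TO ADAPTIVE ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Moustakides showed that the expected product of $n$ random matrices close to the identity, driven by a stationary geometrically ergodic Markov process, splits into a finite dimensional part and a geometrically small remainder. We extend this decomposition to non-stationary, non-Markov data. We assume a small step size $\mu$, a moment condition that permits unbounded matrices, and strong mixing and fading of memory at a rate faster than polynomial. For geometric rates the remainder is at most $C\exp\{C\mu n-c\min(n,\sqrt{n\log(1/\mu)})\}$. It stays separated from all the finite dimensional modes up to times of order $\mu^{-2}\log(1/\mu)$, and in general no longer. For every rate considered, a bounded stationary example shows that our bound is optimal up to its constants. For Markov data, stationary or not, the method gives a geometric remainder at all times.

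Key words: adaptive algorithms; products of random matrices; strong mixing

## 1. INTRODUCTION

Adaptive algorithms are meant for environments whose statistics change, yet the most precise descriptions of their transient behaviour assume stationary Markov data. To state the problem, consider the regression model and the algorithm

$$y_n=X_n^tW_n+w_n,\qquad \hat W_{n+1}=\hat W_n+\mu(y_n-X_n^t\hat W_n)Z_n \tag{1}$$

where the input $X_n$, the gain $Z_n$ and the unknown $W_n$ have length $K$. The estimation error is propagated by products of the matrices $\mathbf I-\mu X_nZ_n^t$.

Moustakides [1, Theorem 1] proved that, for stationary geometrically ergodic Markov data, the operator that computes the expectation of such a product is the sum of two parts. One has dimension $K$. The other decays as $\bar\rho^n$, with $\bar\rho<1$ independent of $\mu$. His paper closes by anticipating an extension to non-stationary mixing processes.

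Huang, Kontoyiannis and Meyn [2] developed the spectral theory further for bounded functions of a Markov chain. Durmus *et al.* [3] and Borkar *et al.* [4] obtained moment bounds for unbounded Markov data under multiplicative drift conditions. For non-stationary weakly dependent data, Guo and Ljung [5, 6] established stability criteria and first order approximations. For scalar geometrically mixing sequences, Merlevède, Peligrad and Rio [7] bounded Laplace transforms. To our knowledge the decomposition itself has not been available under strong mixing, where there is no transition operator to perturb.

In this paper we prove the decomposition under the mixing, memory and moment conditions of Section 2.1, and we find the exact order of its remainder. The geometric remainder of [1] does not survive. Dependence can cross an interval of length $n$ through intermediate factors spaced $g$ apart, at the price of one mixing coefficient at lag $g$ and about $n/g$ powers of $\mu$. We show that the best choice of $g$ gives the true worst case. When the mean dynamics are stable, we also reduce the $o(1)$ errors of [1, Theorems 2 and 4] to $O(\mu)$, over a time range specified below.

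Several of our tools are classical. The cumulants we use are the ordered (or Boolean) cumulants of Terwiel [8], which Saulis and Statulevičius [9] estimate under mixing. Heinrich [10] used them to factorize Laplace transforms of scalar $m$-dependent sums. Our reduction of a recursion with memory to a first order recursion follows the theory of equations with small delay [11]. The additional step that gives the sharp exponent is a partial summation inside the cumulants (Lemma 3).

## 2. ANALYSIS OF PRODUCTS OF RANDOM MATRICES

Let $\{\xi_i\}_{i\in\mathbb Z}$ be any process, and let $\mathfrak F_{\le n}$, $\mathfrak F_{\ge n}$ be the $\sigma$-fields of its past and future. Let $\mathbf T_i$ be random $K\times K$ matrices, which may depend on $\mu$. Put $\mathbf A_i=\mathbf I+\mu\mathbf T_i$, $\bar{\mathbf A}_i=\mathbb E\mathbf A_i$ and

$$\mathbf U_{m,n}=\mathbf A_{m+1}\cdots\mathbf A_n,\qquad \mathbf\Phi_{m,n}=\bar{\mathbf A}_{m+1}\cdots\bar{\mathbf A}_n$$

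The products in [1] correspond to $\mathbf T_i=\sum_l\mu^{l-1}\mathbf T_l(\xi_i)$. Throughout, $d=n-m\ge0$, $\|\cdot\|$ is the spectral norm and $\|W\|_p=(\mathbb E\|W\|^p)^{1/p}$.

### 2.1. Assumptions and definitions

A *rate* is a continuous, increasing, concave function $a$ on $[0,\infty)$ with $a(0)=0$ and $a(g)/\log g\to\infty$. Fix a rate. We call a random matrix $W$ *$n$-recent with constant $b$* if, for each integer $g\ge0$, some $\mathfrak F_{\ge n-g}$-measurable $W'$ satisfies $\|W-W'\|_1\le be^{-a(g)}$.

Our assumptions involve constants $b\ge1$ and $q>1$.

$\mathscr A1$. For all $m$, all $g\ge1$ and all events $E\in\mathfrak F_{\le m}$, $E'\in\mathfrak F_{\ge m+g}$,

$$|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|\le be^{-a(g)} \tag{2}$$

Each $\mathbf T_i$ is $\mathfrak F_{\le i}$-measurable and $i$-recent with constant $b$.

$\mathscr A2$. For every finite $S\subset\mathbb Z$ we have $\|\prod_{i\in S}(1+\|\mathbf T_i\|)\|_q\le b^{|S|}$.

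Condition (2) is strong mixing. The second half of $\mathscr A1$ allows $\mathbf T_i$ an infinite but fading memory. Assumption $\mathscr A2$ holds for bounded matrices and for the unbounded families of Section 3.

Fix $s<\infty$ such that $1/p:=1/q+2/s<1$. A pair of random $K\times K$ matrices $Y,G$ is *admissible* for $(m,n)$ if $\|Y\|_s,\|G\|_s\le1$, $Y$ is $\mathfrak F_{\le m}$-measurable and $G$ is $n$-recent with constant 1. Vectors are included by padding with zeros. We study the bilinear map

$$\mathscr T_{m,n}(Y,G)=\mathbb E\{Y\mathbf U_{m,n}G\}$$

The norm of such a map is the supremum of its norm over admissible pairs.

Let $\Lambda=\log(1/\mu)$, and let $g_d$ be the solution of $g\,a(g)=d\Lambda$. Our results are expressed through

$$\Psi(d)=a(\min\{d,g_d\}),\qquad N_\mu=\mu^{-1}a(\Lambda/\mu) \tag{3}$$

For $a(g)=g^\nu$ with $0<\nu\le1$, these are

$$\Psi(d)=\min\{d^\nu,(d\Lambda)^{\nu/(1+\nu)}\},\qquad N_\mu=\mu^{-1-\nu}\Lambda^\nu$$

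To cover the setting of [1] in full, we also allow its two assumptions, with stationarity removed, as an alternative to $\mathscr A1$ and $\mathscr A2$.

$\mathscr{AM}$. The process is Markov and $\mathbf T_i$ is a function of $\xi_i$. There are a function $V\ge1$ and a constant $\rho\in(0,1)$ such that $\mathbb EV(\xi_i)\le b$ and, for all $n\ge m$ and $|f|\le V$,

$$|\mathbb E\{f(\xi_n)|\xi_m\}-\mathbb Ef(\xi_n)|\le b\rho^{n-m}V(\xi_m),\qquad \mathbb E\{\|\mathbf T_i\|V(\xi_i)|\xi_{i-1}\}\le bV(\xi_{i-1})$$

Under $\mathscr{AM}$ we set $\Psi(d)=d$ and $N_\mu=\infty$. Admissibility then means that $Y$ is $\mathfrak F_{\le m}$-measurable with $\mathbb E\{\|Y\|V(\xi_m)\}\le1$, and that $G=G(\xi_n)$ with $\|G\|\le V(\xi_n)$.

The letters $c,C,\delta$ denote positive constants that depend only on $K$, $s$, the rate and the constants in the hypotheses. The same is true of $O(\cdot)$ terms and of the meaning of "small $\mu$".

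### 2.2. Decomposition of $\mathscr T_{m,n}$

**Theorem 1**

Assume $\mathscr A1$ and $\mathscr A2$, or assume $\mathscr{AM}$. For small $\mu$ there exist deterministic invertible matrices $\mathbf F_i$, and linear maps $\mathscr L_m,\mathscr R_n$ with deterministic $K\times K$ values, such that for admissible $Y,G$

$$\mathbf F_i=\mathbf I+\mu\mathbb E\mathbf T_i+O(\mu^2),\qquad \mathscr L_m(Y)=\mathbb EY+O(\mu),\qquad \mathscr R_n(G)=\mathbb EG+O(\mu) \tag{4}$$

With $\mathbf F_{m,n}=\mathbf F_{m+1}\cdots\mathbf F_n$, we have for all $m\le n$

$$\mathscr T_{m,n}(Y,G)=\mathscr L_m(Y)\,\mathbf F_{m,n}\,\mathscr R_n(G)+\mathscr H_{m,n}(Y,G) \tag{5}$$

$$\|\mathscr H_{m,n}\|\le C\exp\{C\mu d-c\Psi(d)\} \tag{6}$$

Moreover, for $d\le\delta N_\mu$,

$$\|\mathscr H_{m,n}\|\,\max\{1,\|\mathbf F_{m,n}^{-1}\|\}\le Ce^{-c\Psi(d)} \tag{7}$$

On pairs in which $Y$ or $G$ is deterministic, (7) holds with an extra factor $\mu$ on the right. If $\{\mathbf T_i\}$ is stationary, then $\mathbf F_i=\mathbf F$ does not depend on $i$.

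*Proof.* See Appendix A. □

*Comments.* No stability is assumed. Inequality (7) compares the remainder with the fastest decaying of the $K$ modes, and so it takes the place of the spectral gap.

Under the assumptions of [1] the theorem reads, up to null sets, $\mathscr T^n=\mathscr L\mathbf F^n\mathscr R+O(\bar\rho^n)$ in the operator norm used there, with $\bar\rho^n\|\mathbf F^{-n}\|\to0$. Comparing $n$ with $n+1$ gives $\mathscr T\mathscr L=\mathscr L\mathbf F$ and $\mathscr R\mathscr T=\mathbf F\mathscr R$. Applying $\mathscr T^n$ to $\mathscr L$ then gives $\mathscr R\mathscr L=\mathbf I$. Thus we recover the splitting $\mathscr T^n=\mathscr F^n+\mathscr H^n$ of [1], with $\mathscr F=\mathscr L\mathbf F\mathscr R$. The non-stationary Markov case is close in spirit to known perturbation methods for inhomogeneous chains [12]. Our main contribution is the mixing case.

To compare with the product of the means, we add a stability assumption on that deterministic product.

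$\mathscr A3$. There are $\kappa,\lambda>0$ such that $\|\mathbf\Phi_{m,n}\|\le\kappa e^{-\lambda\mu d}$ for all $m\le n$.

**Theorem 2**

Under the hypotheses of Theorem 1 and $\mathscr A3$, for small $\mu$, admissible $Y,G$ and $d\le\delta N_\mu$,

$$\|\mathscr T_{m,n}(Y,G)-\mathbb EY\,\mathbf\Phi_{m,n}\,\mathbb EG\|\le C\mu e^{-\lambda\mu d/2}+Ce^{-c\Psi(d)} \tag{8}$$

The last term can be omitted if $Y$ or $G$ is deterministic. The restriction on $d$ is void under $\mathscr{AM}$. Under $\mathscr A1$ and $\mathscr A2$ it can be dropped if $\|\mathbf U_{m,n}\|_q\le\kappa e^{-\lambda\mu d}$ for all $m\le n$.

*Proof.* See Appendix A. □

We do not claim that this last $L^q$ stability follows from strong mixing. Sufficient conditions for it are given in [3, 5].

**Corollary 1**

Under the hypotheses of Theorem 1, let $\{\mathbf T_i\}$ be stationary with $\mathbb E\mathbf T_i\to\mathbf T$ as $\mu\to0$. Let $\lambda_*$ be the largest real part of an eigenvalue of $\mathbf T$. If $\mu\to0$ and $\mu d\to\infty$ with $d\le\delta N_\mu$, then

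$$d^{-1}\log\|\mathbb E\mathbf U_{0,d}\|=\mu\lambda_*+o(\mu)$$

*Proof.* Theorem 1 with $Y=G=\mathbf I$ gives $\|\mathbb E\mathbf U_{0,d}\|=\|\mathbf F^d\|(1+O(\mu))$, where $\mathbf F=\mathbf I+\mu\mathbf T+o(\mu)$. The spectral radius of $\mathbf F$ is $1+\mu\lambda_*+o(\mu)$, which gives the lower bound. For each $\varepsilon>0$, a Euclidean norm adapted to $\mathbf T$ gives $\mathbf F$ a norm of at most $1+\mu(\lambda_*+\varepsilon)+o(\mu)$. This gives the upper bound. □

### 2.3. Optimality

**Theorem 3**

For every rate $a$ there is a stationary process $\{\xi_i\}$ satisfying (2) with right hand side $e^{-a(g)}\mathbb P(E)\mathbb P(E')$, and a zero mean function $\zeta_i=\zeta(\xi_i)\in[-1,1]$, both independent of $\mu$, such that the following hold for small $\mu$.

(i) Let $K=1$ and $\mathbf T_i=3+\zeta_i$. For every $d\ge1$, any decomposition of the form (5) has

$$\|\mathscr H_{0,d}\|\ge c\exp\{\mu d-C\Psi(d)\}$$

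(ii) Let $K=2$ and $\mathbf T_i=\operatorname{diag}(-2+\zeta_i,-10)$. Any decomposition satisfying (4) and (5) has $\|\mathscr H_{0,d}\|\,\|\mathbf F_{0,d}^{-1}\|\ge1$ for all $d\ge CN_\mu$.

*Proof.* See Appendix B. □

*Comments.* By (i), both terms in the exponent of (6) have the correct order. By (ii), so does the time range of (7), even when every factor is a contraction. Stationarity, boundedness and the much stronger $\psi$-mixing property therefore bring no improvement.

## 3. EXAMPLES

### 3.1. Time varying linear models

Let the $\xi_i$ be independent, centred and uniformly sub-Gaussian vectors. Binary symbols are allowed. Let $z_n=\sum_{k\ge0}\mathbf C_{n,k}\xi_{n-k}$ with $\|\mathbf C_{n,k}\|\le Ce^{-2a(k)}$, and let $\mathbf T_n=f_n(z_n)$, where $f_n$ and its gradient are bounded by $Ce^{C\|z\|}$.

Truncating the filter and applying the Cauchy–Schwarz inequality gives $\mathscr A1$. The filter is bounded on $\ell^2$, so the vector $z_S=(z_i)_{i\in S}$ satisfies $\mathbb Ee^{u^tz_S}\le e^{\sigma^2\|u\|^2/2}$ with $\sigma$ independent of $S$. Averaging over a Gaussian $u$ gives $\mathbb Ee^{\|z_S\|^2/4\sigma^2}\le C^{|S|}$. Hence $\mathscr A2$ holds for every $q$.

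Polynomial and exponential transformations are thus covered without stationarity, a finite state dimension or a noise density.

### 3.2. Gains with infinite memory

Exponentially windowed gains are excluded in [1]. Let $X_n=f_n(z_n)$ as above and

$$Z_n=\Big(\varepsilon\mathbf I+\sum_{k\ge0}\beta^kX_{n-k}X_{n-k}^t\Big)^{-1}X_n$$

where $\varepsilon>0$ and $\beta\in(0,1)$ do not depend on $\mu$. For $\mathbf T_n=-X_nZ_n^t$ we have $\|\mathbf T_n\|\le\|X_n\|^2/\varepsilon$, which gives $\mathscr A2$. The map $\mathbf R\mapsto(\varepsilon\mathbf I+\mathbf R)^{-1}$ is Lipschitz on non-negative definite matrices. Truncating both the window and the filter at lag $g/2$ therefore gives $\mathscr A1$ with a rate $ca$.

## 4. APPLICATION TO ADAPTIVE ALGORITHMS

In (1), let $X_n,Z_n$ be functions of $\{\xi_i\}$ and let $W_{n+1}=W_n+\gamma\eta_n$. Assume that $\{w_n\}$ and $\{\eta_n\}$ are zero mean white noises, with variance $\sigma_w^2$ and covariance $\mathbf Q_\eta$, independent of each other and of $\{\xi_i\}$. Put $\mathbf T_i=-X_iZ_i^t$ and $\Delta_n=\hat W_{n+1}-W_{n+1}$, with $\Delta_0$ deterministic. Then

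$$\Delta_n^t=\Delta_0^t\mathbf U_{0,n}+\sum_{j=1}^n(\mu w_jZ_j-\gamma\eta_j)^t\mathbf U_{j,n} \tag{9}$$

### 4.1. Convergence in the mean

Since $\mathbb E\Delta_n^t=\Delta_0^t\mathbb E\mathbf U_{0,n}$, under the hypotheses and in the time range of Theorem 2 we have

$$\|\mathbb E\Delta_n-\mathbf\Phi_{0,n}^t\Delta_0\|\le C\mu e^{-\lambda\mu n/2}\|\Delta_0\|$$

### 4.2. Second order statistics

Define $\mathbf T_i^{(2)}$ by $\mathbf A_i\otimes\mathbf A_i=\mathbf I+\mu\mathbf T_i^{(2)}$, and let

$$\mathbf\Pi_n=\bar{\mathbf A}_n^t\mathbf\Pi_{n-1}\bar{\mathbf A}_n+\mu^2\sigma_w^2\mathbb E\{Z_nZ_n^t\}+\gamma^2\mathbf Q_\eta,\qquad\mathbf\Pi_0=\Delta_0\Delta_0^t$$

**Theorem 4**

Let $\{\mathbf T_i^{(2)}\}$ satisfy the hypotheses of Theorem 1, and let $\{\mathbf T_i\}$ satisfy $\mathscr A3$ and $\|\mathbf T_i\|_2\le b$. Let $\mathbf G$ be a random matrix such that $(Z_j\otimes Z_j)^t/b$ and $\operatorname{vect}(\mathbf G)/b$ are admissible for $(j,n)$, $1\le j\le n$. Then, for small $\mu$ and $1\le n\le\delta N_\mu$,

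$$|\mathbb E\{\Delta_n^t\mathbf G\Delta_n\}-\operatorname{trace}\{\mathbf\Pi_n\mathbb E\mathbf G\}|\le C\mu\Big\{\mu+\frac{\gamma^2}{\mu}+e^{-\lambda\mu n/2}\Big\} \tag{10}$$

The bound holds for all $n$ under $\mathscr{AM}$, or if $\|\mathbf U_{m,n}\|_{2q}\le\kappa e^{-\lambda\mu d}$ for all $m\le n$.

*Proof.* See Appendix B. □

## 5. CONCLUSION

Under $\mathscr A1$ and $\mathscr A2$, the finite dimensional description of expected matrix products needs neither stationarity nor the Markov property. The geometric remainder is replaced by one with exponent of order $\Psi$, and the $K$ modes remain separated from it for a time of order $N_\mu$. Both orders are optimal. We have not treated polynomial mixing rates, gains whose memory grows as $\mu\to0$, or the best constants in the exponents.

## APPENDIX A

We first record the properties of $\Psi$ that we need.

**Lemma 1**

The function $\Psi$ in (3) is non-decreasing and subadditive. For small $\mu$ and $d\ge1$ we have $g_d\ge\sqrt d$ and $\Psi(d)\ge a(\sqrt d)$. In particular, for each $c>0$, the sum $\sum_d(1+d)e^{-c\Psi(d)}$ is bounded uniformly in $\mu$. For fixed $B\ge1$ and small $\mu$,

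$$\Psi(d)\ge B\mu d\ \text{ if } d\le N_\mu/B^2;\qquad \Psi(d)\le B^2\mu d\ \text{ if }d\ge N_\mu/B^2;\qquad \Psi(d)\le\mu d/B\ \text{ if }d\ge B^2N_\mu \tag{11}$$

*Proof.* The ratio $\Psi(d)/d=\min\{a(d)/d,\Lambda/g_d\}$ is non-increasing, which gives subadditivity. If $\Lambda\ge a(1)$, then $\sqrt d\,a(\sqrt d)\le d\Lambda$, so $g_d\ge\sqrt d$.

Monotonicity and concavity of $a$ give $\sqrt x\,g_d\le g_{xd}\le xg_d$ for $x\ge1$. Also $g_{N_\mu}=\Lambda/\mu$. These facts prove (11), provided $a(d)\ge B\mu d$ for $d\le N_\mu/B^2$. If $d\ge\Lambda/\mu$, this follows from $a(d)\ge\mu N_\mu$. Otherwise $a(d)/d\ge\mu\,a(\Lambda/\mu)/\Lambda$, and $a(\Lambda/\mu)/\Lambda\to\infty$. □

Let $\mathbb Q W=W-\mathbb EW$, with the convention that $\mathbb Q$ acts on everything to its right. The ordered cumulants are

$$\langle W_0,\dots,W_t\rangle=\mathbb E\{W_0\mathbb QW_1\mathbb Q\cdots\mathbb QW_t\}$$

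They are multilinear, and $\langle W_0,W_1\rangle$ is the covariance.

We use the classical inequality $|\operatorname{Cov}(f,f')|\le4\alpha\|f\|_\infty\|f'\|_\infty$, where $\alpha$ is the strong mixing coefficient between the $\sigma$-fields of $f$ and $f'$ [7, (1.2)]. It has the following consequence under (2). Let $P$ be $\mathfrak F_{\le u}$-measurable with $\|P\|\le1$. Let $W_1,\dots,W_t$ be $(u+h)$-recent with constant $C$, and let $f$ be bounded by 1 and 1-Lipschitz in each argument. Then

$$\|\langle P,f(W_1,\dots,W_t)\rangle\|\le Ct\,e^{-a(h)/3} \tag{12}$$

For $h\ge2$, replace each $W_j$ by its approximation with $g=\lfloor h/2\rfloor$, apply the classical inequality entrywise, and use $a(h/3)\ge a(h)/3$. For $h\le1$ the bound is trivial.

**Lemma 2**

Assume (2). Let $t\ge1$ and suppose that $\|\prod_{j\in J}(1+\|W_j\|)\|_p\le C^{|J|}$ for every $J\subset\{0,\dots,t\}$. All recency constants below are at most $C$.

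(i) Suppose that, for some $0\le k<t$, the matrices $W_0,\dots,W_k$ are $\mathfrak F_{\le u}$-measurable and the others are $(u+h)$-recent. Then $\|\langle W_0,\dots,W_t\rangle\|\le C^te^{-ca(h)}$.

(ii) Suppose there are marked indices $j_1<\dots<j_r$ and times $u_1<\dots<u_r$ such that $\mathbb E\|W_{j_l}\|\le\vartheta\le1$, $W_{j_l}$ is $\mathfrak F_{\le u_l}$-measurable, and $W_{j_{l+1}}$ is $(u_l+h)$-recent. Then $\|\langle W_0,\dots,W_t\rangle\|\le C^t(\vartheta^{cr}+e^{-ca(h)})$.

*Proof.* (i) Expand every $\mathbb Q$ except the one following $W_k$. Each of the $2^{t-1}$ terms is a product of expectations over disjoint groups of consecutive arguments and one covariance $\langle P,P'\rangle$. Here $P=W_i\cdots W_k$ and $P'=W_{k+1}\cdots W_j$. The expectations contribute at most $C^t$.

Let $w,w'$ be the products of the factors $1+\|W_l\|$ belonging to $P,P'$, and let $D=C^{j-i+1}\ge\|ww'\|_p$. Put $\chi(x)=\min\{1,(2-x)_+\}$, and replace $P,P'$ by $P\chi(w/\tau)$, $P'\chi(w'/\tau)$. Nothing changes unless $ww'>\tau$, so the covariance changes by at most $3D^{p+1}\tau^{1-p}$.

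The truncated matrices are bounded by $2\tau$ and are $6\tau$-Lipschitz in each argument. By (12), their covariance is at most $Ct\tau^2e^{-a(h)/3}$. Take $\tau=e^{a(h)/9}$.

(ii) Expand every $\mathbb Q$. Put $f_j=\min\{1,\|W_j\|\}$, so that $\|W_j\|\le(1+\|W_j\|)f_j$. Consider a group of $k$ consecutive arguments, of which $r'$ are marked. Applying (12) repeatedly gives

$$\mathbb E\prod_{\text{marked}}f_j\le\vartheta^{r'}+Cr'e^{-a(h)/3}$$

By Hölder's inequality, the expectation of the group has norm at most $C^k\max\{\vartheta^{r'},e^{-a(h)/3}\}^{1-1/p}$. Each maximum is at most 1, so the product of the maxima over all groups is at most $\max\{\vartheta^r,e^{-a(h)/3}\}$. Summing the $2^t$ terms finishes the proof. □

The central estimate concerns the kernel

$$\mathscr K_{m,n}(Y,G)=\langle Y,\mathbf A_{m+1},\dots,\mathbf A_n,G\rangle$$

**Lemma 3**

Under the hypotheses of Theorem 1, for small $\mu$ and admissible $Y,G$,

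$$\|\mathscr K_{m,n}(Y,G)\|\le C\exp\{C_1\mu d-c_1\Psi(d)\} \tag{13}$$

The same bound holds with $Y$ replaced by $\mathbf T_m$, with $G$ replaced by $\mathbf T_{n+1}$, or with both.

*Proof under $\mathscr A1$, $\mathscr A2$.* For $d<20$ the kernel is bounded, by direct expansion, and $\Psi(d)\le a(20)$. So let $d\ge20$ and $g_*=\min\{d,g_d\}$. For small $\mu$ we have $g_*\ge20$. Writing $\Psi=\Psi(d)=a(g_*)$, the definition of $g_d$ gives

$$\Psi/\Lambda\le d/g_*\le1+\Psi/\Lambda \tag{14}$$

Put $h=\lfloor g_*/10\rfloor\ge g_*/20$ and $\ell=\min\{h,\lfloor1/\mu\rfloor\}$. Divide $(m,n]$ into $J$ consecutive blocks of $\ell$ sites, the last possibly shorter. By (14),

$$J\le21+20\Psi/\Lambda+2\mu d \tag{15}$$

*Expansion.* Let $\tilde{\mathbf T}_i=\mathbf T_i-\mathbb E\mathbf T_i$. Deterministic matrices commute with $\mathbb Q$, and $\mathbb Q^2=\mathbb Q$. Substituting $\mathbf A_i=\bar{\mathbf A}_i+\mu\tilde{\mathbf T}_i$ therefore gives

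$$\mathscr K_{m,n}=\sum_{S}\mu^{|S|}\langle Y\mathbf\Phi_{m,i_1-1},\tilde{\mathbf T}_{i_1}\mathbf\Phi_{i_1,i_2-1},\dots,\tilde{\mathbf T}_{i_{|S|}}\mathbf\Phi_{i_{|S|},n},G\rangle$$

The sum is over $S=\{i_1<i_2<\cdots\}\subset(m,n]$, and the empty set contributes $\langle Y\mathbf\Phi_{m,n},G\rangle$.

Call a block *occupied* if it meets $S$. Call a site of $S$ *secondary* if it is not the first site of $S$ in its block. We fix the occupied blocks and the secondary sites, and sum over the first site of each occupied block *inside* the cumulant. An occupied block $(u,v]$ then supplies the argument

$$\Sigma=\mu\sum_{u<k<i}\mathbf\Phi_{u,k-1}\tilde{\mathbf T}_k\mathbf\Phi_{k,i-1}$$

where $i$ is its first secondary site, or $v+1$ if there is none.

Each secondary site $j$ supplies a weight $\mu$ and an argument $\tilde{\mathbf T}_j\mathbf\Phi$, where $\mathbf\Phi$ extends to the next secondary site or to the end of the block. Every $\mathbf\Phi$ within a block has norm at most $e^b$. The $\mathbf\Phi$ of an unoccupied block is divided by $e^b$ and attached to the preceding argument, at a total cost of at most $e^{bJ}$.

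Since $\mu\ell\le1$, the quantity $1+\|\Sigma\|$ is at most a constant times a convex combination of 1 and the variables $1+\|\mathbf T_k\|$, $u<k<i$. Different arguments use different sites. By $\mathscr A2$ and the inequalities of Minkowski and Hölder, the resulting cumulants satisfy the moment hypothesis of Lemma 2. Arguments from the block $(u,v]$ are $\mathfrak F_{\le v}$-measurable and $(u+1)$-recent with a uniform constant.

*Each $\Sigma$ is small.* Split $\mathbf T_k$ into $\mathbf T_k\chi(\|\mathbf T_k\|/\tau)$ and a remainder with $L^1$ norm at most $b^q\tau^{1-q}$. By (12), entries of the truncated matrices at sites $k,k'$ have covariance at most $C\tau^2e^{-a(|k-k'|)/3}$, which is summable. Hence $\mathbb E\|\Sigma\|\le C(\tau^{1-q}+\tau\sqrt\mu)$. Taking $\tau=\mu^{-1/(2q)}$ gives $\mathbb E\|\Sigma\|\le\mu^c$ for small $\mu$.

*Each cumulant is small.* Let $r=\lfloor d/(4h)\rfloor\ge d/g_*$. Consider the windows $(x_l,x_l+h]$, where $x_l=m+4h(l-1)$ and $1\le l\le r$.

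If some window meets no occupied block, Lemma 2(i) applies across it.

Otherwise, choose for each window an occupied block that meets it, and mark its argument $\Sigma$. The block chosen for window $l$ lies in $(x_l-h,x_l+2h]$. Lemma 2(ii) therefore applies with $u_l=x_l+2h$ and $\vartheta=\mu^c$.

Now $a(h)\ge\Psi/20$, and $r\Lambda\ge\Psi$ by (14). In either case a cumulant with $t+1$ arguments has norm at most $C^te^{-c\Psi}$.

*Summation.* Summing over the occupied blocks and the secondary sites gives

$$\|\mathscr K_{m,n}\|\le Ce^{bJ}\big[1+C(1+C\mu)^\ell\big]^Je^{-c\Psi}\le C^{J+1}e^{-c\Psi}$$

For small $\mu$ we have $C^{20\Psi/\Lambda}\le e^{c\Psi/2}$. Thus (15) yields (13).

*Proof under $\mathscr{AM}$.* Substituting $\mathbf A_i=\mathbf I+\mu\mathbf T_i$ gives $\mathscr K_{m,n}=\sum_S\mu^{|S|}\langle Y,(\mathbf T_i)_{i\in S},G\rangle$. We evaluate each cumulant by conditioning from right to left, measuring functions in the norm $\sup\|f\|/V$.

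Centring and conditioning back over $k$ steps multiplies this norm by at most $C\rho^k$. Multiplying by $\mathbf T_i$ and conditioning back one step multiplies it by at most $b$. The cumulant is therefore at most $C^{|S|+1}\rho^{d-|S|}$, and the sum is at most $C(\rho+C\mu)^d$. The two replacements are covered because $\mathbb E\{\|\mathbf T_m\|V(\xi_m)\}\le b^2$ and $\|\mathbb E\{\mathbf T_{n+1}|\xi_n\}\|\le bV(\xi_n)$. □

*Proof of Theorem 1.* Put $\omega=c_1\Psi/10$. By (11), we can choose $\delta$ so that

$$(C_1+4b)\mu d\le\omega(d)\quad\text{for } d\le N:=\lfloor\delta N_\mu\rfloor \tag{16}$$

Under $\mathscr{AM}$ this holds with $N=\infty$. We shall repeatedly use the subadditivity of $\omega$ and the uniform bound on $\sum_d(1+d)e^{-\omega(d)}$.

*Renewal identities.* Let $\mathbf M_{m,n}=\mathbb E\mathbf U_{m,n}$, with $\mathbf M_{m,n}=0$ for $m>n$. Define

$$\begin{aligned}\mathbf B_{m,k}&=\mu^2\mathscr K_{m+1,k-1}(\mathbf T_{m+1},\mathbf T_k)&&(k\ge m+2)\\ \mathbf B^Y_{m,j}&=\mu\mathscr K_{m,j-1}(Y,\mathbf T_j)&&(j>m),\qquad \mathbf B^Y_{m,m}=\mathbb EY\\ \mathbf B^G_{k,n}&=\mu\mathscr K_{k+1,n}(\mathbf T_{k+1},G)&&(k<n),\qquad\ \mathbf B^G_{n,n}=\mathbb EG\end{aligned}$$

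Insert $\mathbb E+\mathbb Q$ between all consecutive factors of $\mathbf U_{m,n}$, and sort the terms by the first occurrence of $\mathbb E$. Do the same for $Y\mathbf U_{m,n}G$, sorting by the first and last occurrences. A cumulant with at least two arguments vanishes when its first or last argument is deterministic, so an end argument $\mathbf A_i$ can be replaced by $\mu\mathbf T_i$. We obtain

$$\mathbf M_{m,n}=\bar{\mathbf A}_{m+1}\mathbf M_{m+1,n}+\sum_{k=m+2}^n\mathbf B_{m,k}\mathbf M_{k,n}\qquad(m<n) \tag{17}$$

$$\mathscr T_{m,n}(Y,G)=\mathscr K_{m,n}(Y,G)+\sum_{m\le j\le k\le n}\mathbf B^Y_{m,j}\mathbf M_{j,k}\mathbf B^G_{k,n} \tag{18}$$

By (13) and (16), when the two indices differ by $x$ with $1\le x\le N$,

$$\|\mathbf B\|\le C\mu^2e^{-9\omega(x)},\qquad\|\mathbf B^Y\|,\|\mathbf B^G\|\le C\mu e^{-9\omega(x)} \tag{19}$$

*Construction of $\mathbf F_i$.* Consider sequences with $\sup_i\|\mathbf F_i-\mathbf I\|\le2b\mu$. By (16) they satisfy $\|\mathbf F_{j,k}^{\pm1}\|\le e^{\omega(k-j)}$ for $0\le k-j\le N$. On this set we solve

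$$\mathbf F_{m+1}=\bar{\mathbf A}_{m+1}+\sum_{k=m+2}^{m+N}\mathbf B_{m,k}\mathbf F_{m+1,k}^{-1} \tag{20}$$

By (19) the sum is $O(\mu^2)$. Its Lipschitz constant in the supremum norm is at most $C\mu^2\sum_xxe^{-8\omega(x)}=O(\mu^2)$. Hence (20) has a unique solution in this set, and it satisfies the first relation in (4). In the stationary case, uniqueness makes the solution shift invariant.

*Approximation of $\mathbf M_{m,n}$.* Let $\mathbf D_{m,n}=\mathbf M_{m,n}-\mathbf F_{m+1}\mathbf M_{m+1,n}$, so that $\mathbf D_{n,n}=\mathbf I$ and $\mathbf D_{m,n}=0$ for $m>n$. Iterating gives

$$\mathbf M_{i,n}=\sum_{j=i}^{k-1}\mathbf F_{i,j}\mathbf D_{j,n}+\mathbf F_{i,k}\mathbf M_{k,n} \tag{21}$$

For $1\le d\le N$, combine (17), (20) and (21) with $i=m+1$ to get

$$\mathbf D_{m,n}=-\sum_{j=m+1}^n\Big(\sum_{k=j+1}^{m+N}\mathbf B_{m,k}\mathbf F_{j,k}^{-1}\Big)\mathbf D_{j,n}$$

The inner sum has norm at most $C\mu^2e^{-7\omega(j-m)}$. If $\|\mathbf D_{j,n}\|\le e^{-6\omega(n-j)}$ for $m<j\le n$, subadditivity gives

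$$\|\mathbf D_{m,n}\|\le C\mu^2e^{-6\omega(d)}\le e^{-6\omega(d)}$$

By induction this holds for all $1\le d\le N$.

Define $\mathbf R_n=\sum_{j=n-N}^n\mathbf F_{j,n}^{-1}\mathbf D_{j,n}=\mathbf I+O(\mu^2)$. By (21), $\mathbf M_{m,n}=\mathbf F_{m,n}\sum_{j=m}^n\mathbf F_{j,n}^{-1}\mathbf D_{j,n}$. Bounding the terms of $\mathbf R_n$ with $j<m$ gives

$$\|\mathbf M_{m,n}-\mathbf F_{m,n}\mathbf R_n\|\le C\mu^2e^{-3\omega(d)},\qquad0\le d\le N \tag{22}$$

*The end maps.* Set

$$\mathscr L_m(Y)=\sum_{j=m}^{m+N}\mathbf B^Y_{m,j}\mathbf F_{m,j}^{-1},\qquad\mathscr R_n(G)=\sum_{k=n-N}^n\mathbf F_{k,n}^{-1}\mathbf R_k\mathbf B^G_{k,n}$$

The rest of (4) follows from (19). Let $d\le N$ and expand $\mathscr L_m\mathbf F_{m,n}\mathscr R_n$ as a double sum over $j,k$.

The terms with $j\le k$ equal $\mathbf B^Y_{m,j}\mathbf F_{j,k}\mathbf R_k\mathbf B^G_{k,n}$. By (19), (22) and subadditivity, their sum differs from the sum in (18) by $O(\mu^2e^{-3\omega(d)})$.

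For a term with $j>k$, put $x=j-m$ and $y=n-k$, so that $x+y>d$. Its norm is at most

$$C\mu e^{-8\omega(x)-8\omega(y)+\omega(d)}\le C\mu e^{-\omega(x)-\omega(y)}e^{-6\omega(d)}$$

Consequently

$$\mathscr H_{m,n}(Y,G)=\mathscr K_{m,n}(Y,G)+O(\mu e^{-3\omega(d)})$$

The kernel is $O(e^{-9\omega(d)})$, and it vanishes if $Y$ or $G$ is deterministic. This proves (7) and its refinement, and also (6) for $d\le N$.

For $d>N$, Assumption $\mathscr A2$ gives $\|\mathbf U_{m,n}\|_q\le(1+b\mu)^d$, so $\|\mathscr H_{m,n}\|\le Ce^{2b\mu d}$. In this range $\Psi(d)\le\mu d/\delta$ by (11). Hence (6) holds after enlarging $C$. □

*Proof of Theorem 2.* Expand $\mathbf F_{m,n}$ using $\mathbf F_i=\bar{\mathbf A}_i+O(\mu^2)$, and apply $\mathscr A3$ to each run of factors $\bar{\mathbf A}_i$. This gives

$$\|\mathbf F_{m,n}-\mathbf\Phi_{m,n}\|\le\kappa e^{-\lambda\mu d}\big[(1+C\mu^2)^d-1\big]\le C\mu e^{-\lambda\mu d/2} \tag{23}$$

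Now (8) follows from (4), (5) and (7). If $Y$ or $G$ is deterministic, the remainder is $O(\mu e^{-c\Psi(d)})$. By (11), $c\Psi(d)\ge\lambda\mu d/2$ after reducing $\delta$, so the first term of (8) absorbs it.

For $d>\delta N_\mu$, $L^q$ stability makes both terms on the left of (8) $O(e^{-\lambda\mu d})$. In this range $e^{-\lambda\mu d/2}\le\mu$, because $\mu N_\mu/\Lambda\to\infty$. □

## APPENDIX B

*Proof of Theorem 3.* We combine parity checks with a 1-dependent construction in the style of Shearer [13].

*The basic process.* Fix an integer $L\ge1$ and $0<\varepsilon\le1/(4L)$. For a finite interval $I$ and $x\in\{-1,1\}^I$, define

$$R_I(x)=\sum_{\mathcal J}\prod_{J\in\mathcal J}\Big(\varepsilon\prod_{i\in J}x_i\Big)$$

where $\mathcal J$ runs over all families, possibly empty, of disjoint subintervals of $I$ with $L+1$ sites each. Thus $R_I=1$ if $|I|\le L$. For longer intervals, $R_{[i,j]}=R_{[i,j-1]}\pm\varepsilon R_{[i,j-L-1]}$.

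Since $(1-2\varepsilon)^L\ge1/2$, induction gives $R_{[i,j]}\ge(1-2\varepsilon)R_{[i,j-1]}>0$. The same holds at the left end. In particular, deleting at most $L$ sites from one end at most doubles $R$.

Averaging $R_{[i,j]}$ over $x_k$ gives $R_{[i,k-1]}R_{[k+1,j]}$. The $R_I$ are therefore consistent probability densities with respect to uniform signs, and they define a stationary 1-dependent process. At most $L$ intervals $J$ contain both 0 and 1, so for $i\le0<j$

$$\Big|\frac{R_{[i,j]}}{R_{[i,0]}R_{[1,j]}}-1\Big|\le4L\varepsilon \tag{24}$$

*Superposition.* For integers $g,L\ge1$ put

$$\varepsilon_{g,L}=\frac{e^{-a(g)}}{100(gL)^3},\qquad v_{g,L}=\frac1{3(gL)^2}$$

Let $x^{g,L}$ consist of $g$ independent copies of the basic process with parameters $L,\varepsilon_{g,L}$, one on each residue class modulo $g$. Take these processes independent, and set

$$\xi_i=(x_i^{g,L})_{g,L},\qquad\zeta_i=\sum_{g,L}v_{g,L}\,x_i^{g,L}$$

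The process is stationary, $\mathbb E\zeta_i=0$, and $|\zeta_i|\le\sum v_{g,L}<1$.

Consider the past up to time 0 and the future from time $h$. For components with $g<h$ they are independent, because every residue class has a site in between. For the other components we use (24) and

$$\sum_{g\ge h}\sum_L4gL\,\varepsilon_{g,L}\le e^{-a(h)}/9$$

On finitely many coordinates, the ratio of the joint law to the product law is therefore within $e^{-a(h)}$ of 1. Approximating general events gives the asserted mixing bound.

*A test matrix.* Let $U=\prod_{i=1}^d(1+\mu(\theta+\zeta_i))$ with $|\theta|\le3$. Choose

$$g=\lfloor\min\{d,g_d\}\rfloor+1,\qquad L=\lfloor d/g\rfloor+1$$

and write $x,\varepsilon,v$ for the corresponding process and parameters. By (3) and Lemma 1,

$$L-1\le\min\{\Psi(d)/\Lambda,\sqrt d\},\qquad d<gL\le3d,\qquad a(g)\le\Psi(d)+a(1) \tag{25}$$

Each residue class has at most $L$ sites in $[1,d]$. Hence $(x_0,x_1,\dots,x_d,x_{gL})$ has density $1+\varepsilon x_0x_g\cdots x_{gL}$.

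It follows that the $2\times2$ matrix with entries $\mathbb E\{YUG\}$, for $Y\in\{1,x_0\}$ and $G\in\{1,x_{gL}\}$, is diagonal. Its diagonal entries are $\mathbb EU$ and

$$\varepsilon(\mu v)^{L-1}\,\mathbb E\prod_{1\le i\le d,\ g\nmid i}\big(1+\mu(\theta+\zeta_i-vx_i)\big)$$

For small $\mu$, each factor of this product and of $U$ is at least $e^{\mu(\theta-3/2)}$. Lemma 1 gives $\log d\le C+\Psi(d)$, so (25) implies $\varepsilon\mu^{L-1}\ge ce^{-C\Psi(d)}$.

It remains to bound $v^{L-1}$, where $v\ge1/(27d^2)$. By (25), $(L-1)\log(27d^2)$ is at most $9\Psi(d)$ when $d\le\mu^{-4}$. When $d>\mu^{-4}$, it is at most $\sqrt d\log(27d^2)\le\mu d/2$. Both singular values of the test matrix are therefore at least

$$\sigma=c\exp\{(\theta-2)\mu d-C\Psi(d)\} \tag{26}$$

*Part (i).* Take $\theta=3$. The four pairs $(Y,G)$ are admissible, and the first term of (5) produces a test matrix of rank at most one. Hence $2\|\mathscr H_{0,d}\|\ge\sigma$.

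*Part (ii).* Take $\theta=-2$ and apply the same tests in the first coordinate. By (4), the first term of (5) produces a test matrix $\mathbf P\mathbf F_{0,d}\mathbf P'$ with $\mathbf P,\mathbf P'$ bounded. Its smaller singular value is at most $C/\|\mathbf F_{0,d}^{-1}\|$. Hence

$$2\|\mathscr H_{0,d}\|\,\|\mathbf F_{0,d}^{-1}\|\ge\sigma\|\mathbf F_{0,d}^{-1}\|-C$$

Since $\det\mathbf F_i=1-12\mu+O(\mu^2)$, we have $\|\mathbf F_{0,d}^{-1}\|\ge|\det\mathbf F_{0,d}|^{-1/2}\ge e^{11\mu d/2}$. If $d/N_\mu$ exceeds a sufficiently large constant, (11) and (26) give $\sigma\ge ce^{-5\mu d}$. The right hand side is then at least $ce^{\mu d/2}-C$. This exceeds 2 for small $\mu$, because $\mu N_\mu\to\infty$. □

*Proof of Theorem 4.* Write $\mathbf U^{(2)}=\mathbf U\otimes\mathbf U$ and $G=\operatorname{vect}(\mathbf G)$. The cross terms arising from (9) have zero mean, so

$$\mathbb E\{\Delta_n^t\mathbf G\Delta_n\}=(\Delta_0\otimes\Delta_0)^t\mathbb E\{\mathbf U^{(2)}_{0,n}G\}+\sum_{j=1}^n\mathbb E\big\{[\mu^2\sigma_w^2Z_j\otimes Z_j+\gamma^2\operatorname{vect}(\mathbf Q_\eta)]^t\mathbf U^{(2)}_{j,n}G\big\}$$

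We have $\mathbb E\{\mathbf A_i\otimes\mathbf A_i\}=\bar{\mathbf A}_i\otimes\bar{\mathbf A}_i+O(\mu^2)$. As in (23), the product of these means over $(j,n]$ equals $\mathbf\Phi_{j,n}\otimes\mathbf\Phi_{j,n}+O(\mu e^{-\lambda\mu(n-j)})$. In particular, $\{\mathbf T_i^{(2)}\}$ satisfies $\mathscr A3$.

Apply Theorem 2 to each term. The leading parts add up to $\operatorname{trace}\{\mathbf\Pi_n\mathbb E\mathbf G\}$. The initial term and the terms in $\gamma^2$ have deterministic left ends, so the total error is at most

$$C\mu e^{-\lambda\mu n/2}+C\sum_{d\ge0}\big[(\mu^2+\gamma^2)\mu e^{-\lambda\mu d/2}+\mu^2e^{-c\Psi(d)}\big]\le C(\mu e^{-\lambda\mu n/2}+\mu^2+\gamma^2)$$

This is (10). The extension to all $n$ follows from the last part of Theorem 2, since $\|\mathbf U^{(2)}\|_q=\|\mathbf U\|_{2q}^2$. □
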